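# Sample Complexity of Branch-and-Cut with Infinite Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-cut chooses its branching constraints and cutting planes using scoring rules, whose weights can be tuned on a training set of integer programs. Known sample complexity guarantees for such rules require finitely many candidates at each node. Balcan, Prasad, Sandholm, and Vitercik asked what happens for two infinite families: general disjunctions and Gomory mixed-integer cuts. We show that the two families have opposite answers.

For disjunctions, we prove that every disjunction is dominated, in the LP bounds of both children, by one with small coefficients. Strong branching over all disjunctions therefore has polynomial pseudo-dimension. For the linear scoring rule, trees of depth $O(n)$, and programs with $n$ variables, $m$ constraints, and data bounded by $U$, the pseudo-dimension is $O(n\log(mU))$. We prove a lower bound of $\Omega(n\log U)$.

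For Gomory mixed-integer cuts, we prove that tuning one weight between efficacy and objective parallelism can require $\Omega(2^K)$ samples when $K$ cuts are added. This holds even if dominated cuts are discarded, in which case the dependence on $K$ is $2^{\Theta(K)}$.

## 1 Introduction

Integer programming solvers are built on branch-and-cut (B&C), and the size of the B&C tree depends heavily on how branching constraints and cutting planes are chosen. A solver typically ranks the candidates by a weighted sum of scoring rules. Good weights vary across applications, so it is natural to learn them from typical instances. A *sample complexity guarantee* says how many instances are needed before performance on the training set predicts future performance, for every choice of weights.

Balcan, Prasad, Sandholm, and Vitercik [6] proved such a guarantee for tree search with *path-wise* scoring rules, which depend only on the path from the root to the current node. Consider trees of depth $\Delta$ in which each node has at most $k$ children and $b$ available actions. They showed that tuning convex combinations of two rules has pseudo-dimension $O(\Delta^2\log k+\Delta\log b)$.

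This bound is vacuous for two of the most important action sets. One can branch on $\pi^Tx\le\pi_0$ or $\pi^Tx\ge\pi_0+1$ for any integer vector $\pi$. One can also derive a Gomory mixed-integer (GMI) cut from any integer combination of tableau rows. Both cases were left open in [6].

The difficulty goes beyond making the action set finite at one node. Each selected action becomes a row of the next linear program (LP), and large rows make still larger actions relevant. If encoding lengths are multiplied by a constant at each step, the resulting bounds are exponential in the depth. We show that this compounding does not occur in strong branching, and that it does occur with GMI cuts.

### 1.1 Summary of main contributions

In Section 3 we prove a structural result about branching (Theorem 3.2). Every disjunction can be replaced by one that gives both children LP bounds at least as good, and whose normal lies in a zonotope determined by the current constraints. The volume of this zonotope grows by a factor of at most $n+1$ per level. For pure integer programs and $\ell$ scoring rules based on LP bounds, we obtain pseudo-dimension
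$$O\big(\ell\,(n\log(mU)+\Delta\log (n+1))\big)$$
with no restriction on the disjunctions (Theorem 3.4). The bound remains polynomial with continuous variables. Theorem 3.5 gives a lower bound of $\Omega(n\log U)$ for the linear rule. In particular, no bound independent of the size of the data is possible.

In Section 4 we study $K$ rounds of GMI cuts selected by a convex combination of efficacy and objective parallelism, a pair used in the experiments of [6]. We construct mixed-integer programs with $O(K)$ variables, $O(K)$ constraints, and $O(K)$-bit data on which this single parameter has pseudo-dimension $\Omega(2^K)$ (Theorem 4.1). The first $K-1$ cuts repeatedly square a small number. The last cut uses the result to read one of exponentially many bits of the parameter. Every selected cut is undominated, and for undominated cuts we prove an upper bound of $2^{O(K)}$ times a polynomial.

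### 1.2 Additional related research

Sample complexity bounds for B&C began with variable selection [4]. They were extended to general tree search [5, 6] and to piecewise polynomial scores [11], always with finitely many actions per decision. The closest work on infinite families is that of Balcan et al. [7] on GMI cuts. There the multipliers of the root cuts are themselves the parameters: they come from a bounded box and are shared by all instances. Here a scoring rule searches the infinite family anew for each LP. Khalife and Lodi [14] and Sharma [17] prove lower bounds for other models of learning to cut. Reading many bits from one real parameter is a standard device in learning theory [8].

Mahajan and Ralphs [15] study how to compute a disjunction with the best bound improvement. Dadush and Tiwari [12] show that any branching proof can be recompiled into one of polynomial bit size with $O(n)$ times as many nodes. Recompilation changes the tree, so it does not describe the tree that a scoring rule builds.

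Our rounding step follows an idea used to bound the multipliers of split cuts [10, 13]. We apply it so as to preserve the two child bounds separately, and we control its effect along a whole path. Bhardwaj and Narayanan [9] show that a cone with two integer variables can have a split closure with exponentially many facets. The last round of our GMI construction exploits the same phenomenon.

## 2 Tree search model

### 2.1 Branching on general disjunctions

An instance is a mixed-integer program (MIP)
$$\max\{c^Tx : Ax\le b,\ x\in\mathbb Z^n\times\mathbb R^p\}$$
with $m$ constraints, integer data of absolute value at most $U\ge2$, and a bounded LP relaxation. Boundedness gives $m>n+p$. When $p=0$ we call the instance an IP. Each instance comes with a *cutoff* $\zeta$. This is the value of a known solution or, if none is known, a number below all LP values. It is raised whenever a better solution is found.

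A node $Q$ has a polytope $P_Q=\{x:A_Qx\le b_Q\}$, an LP value $z_Q$, and an LP optimum $x_Q$ determined by its path. As in [6], the search repeatedly selects a leaf and either fathoms it or branches on it. A leaf is fathomed if it is infeasible, if $x_Q$ satisfies the integrality constraints, if $z_Q\le\zeta$, or if its depth is $\Delta$. The root has depth $0$.

A *disjunction* is an affine function $\psi(x)=\pi^Tx-\pi_0$, where $\pi\in\mathbb Z^n$ acts on the integer variables and $\pi_0\in\mathbb Z$. It is *available* at $Q$ if $0<\psi(x_Q)<1$. Its two children add $\psi\le0$ and $\psi\ge1$. We write $z^-(\psi)$ and $z^+(\psi)$ for their LP values, replaced by $\zeta$ when the child is infeasible or its value is below $\zeta$. The action set at $Q$ consists of all available disjunctions.

A branching score is *bound-based* if it is a function of the depth, $z_Q$, $z^-$, and $z^+$ that is nonincreasing in $z^-$ and $z^+$. Examples are the product rule and the *linear rule* [1],
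$$\mu\,(z_Q-\max\{z^-,z^+\})+(1-\mu)\,(z_Q-\min\{z^-,z^+\}),\qquad\mu\in[0,1].$$
A node score is bound-based if it is a function of the depth and $z_Q$. This includes best-bound and depth-first search. Ties between nodes are broken by a fixed order.

### 2.2 Problem formulation

Let $\mathrm{cost}_w(Q)$ be any function of the tree built on instance $Q$ with parameters $w$, such as its size, and let $\mathcal F=\{\mathrm{cost}_w\}$. The *sample complexity* $N_{\mathcal F}(\epsilon,\delta)$ is the least sample size from which on the following holds for every distribution over instances: with probability at least $1-\delta$, every function in $\mathcal F$ has sample average within $\epsilon$ of its expectation.

The *pseudo-dimension* $\mathrm{Pdim}(\mathcal F)$ is the largest number of instances that can be given thresholds so that $\mathcal F$ realizes every above/below pattern. For costs in $[0,H]$, it is standard [3] that $N_{\mathcal F}(\epsilon,\delta)=O\big((H/\epsilon)^2(\mathrm{Pdim}(\mathcal F)+\ln(1/\delta))\big)$.

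Both of our lower bounds use the following observation. Fix an interval $I$ and constants $c_1,c_2>0$. An *$N$-staircase* is an integer-valued step function on $I$ that changes by $\pm1$ at each jump, whose jumps are at least $c_1/N$ apart, and that has a jump in every open subinterval of length $c_2/N$.

**Lemma 2.1.** *There is an integer $\Lambda=\Lambda(I,c_1,c_2)$ with the following property. Let the algorithm's parameter be indexed by $I$, let $\mathcal F$ measure tree size, and let $s$ be an integer. For $i=1,\dots,d$, let $k_i$ be an $N_i$-staircase. Suppose that, away from the jumps, the tree built on $Q_i$ has size $s$ when $k_i$ is even and size at least $s+2$ when $k_i$ is odd. If $N_1\ge\Lambda$ and $N_{i+1}\ge\Lambda N_i$ for all $i$, then $\mathrm{Pdim}(\mathcal F)\ge d$, and $N_{\mathcal F}(\epsilon,\delta)>d/2$ for all $\epsilon,\delta<1$.*

*Proof.* Take $\Lambda\ge\max\{3c_2/c_1,\,3c_2/|I|\}$. An interval of length $3c_2/N_i$ contains three consecutive jumps of $k_i$, and hence a full step of each parity. Such a step has length at least $c_1/N_i\ge3c_2/N_{i+1}$. By induction, every vector of parities occurs on some open interval, so $\mathrm{Pdim}(\mathcal F)\ge d$.

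Now draw $\lfloor d/2\rfloor$ samples uniformly from the $d$ instances. Some parameter has cost $s$ on every sampled instance and at least $s+2$ on the others. Its expected cost exceeds its sample average by at least $1$. ∎

## 3 Generalization guarantees for general disjunctions

We first show that finitely many disjunctions dominate all the others. We then bound the numbers that these disjunctions can generate along a path.

Let $A'$ consist of the continuous columns of $A$, and let $D\ge1$ bound the absolute values of its subdeterminants. Set $R=m(p+1)DU$. For an IP we have $R=mU$, and in general we can take $\log R=O((p+1)\log(mU))$. If the path to $Q$ branched on normals $\pi_1,\dots,\pi_d$, define the zonotope
$$Z_Q=[-R,R]^n+[-\pi_1,\pi_1]+\dots+[-\pi_d,\pi_d].$$
A disjunction is *reduced* at $Q$ if its normal lies in $Z_Q$. Infinitely many disjunctions can have the same score, so a tie-breaking convention is needed. We break ties in favor of reduced disjunctions, and then by any fixed order.

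Write $\sigma(x)=b_Q-A_Qx$ for the vector of slacks.

**Lemma 3.1.** *Let $\psi$ be a disjunction and $v$ a real vector such that $\psi+v^T\sigma$ is a constant function. There is an integer vector $\delta$, with each $\delta_i$ between $0$ and $v_i$, such that $\psi+\delta^T\sigma$ is a reduced disjunction.*

*Proof.* The normal of $\psi$ is $A_Q^Tv$. Neither $\psi$ nor the branching rows involve continuous variables. So the restriction $v'$ of $v$ to the original rows satisfies $v'^TA'=0$.

We use the conformal decomposition into circuits [16], together with Cramer's rule. It writes $v'=\sum_j\lambda_j\rho_j$ with at most $m$ terms and $\lambda_j\ge0$. Each $\rho_j$ is an integer vector with $\rho_j^TA'=0$. It has at most $p+1$ nonzero entries, each of absolute value at most $D$ and of the same sign as the corresponding entry of $v'$. (For an IP, the $\rho_j$ are signed unit vectors.)

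On the original rows, put $\delta=\sum_j\lfloor\lambda_j\rfloor\rho_j$. On the branching rows, round $v_i$ toward zero. Then $\psi+\delta^T\sigma$ has integer coefficients and no continuous part, and its normal is $A_Q^T(v-\delta)$. The original rows contribute a vector in $[-R,R]^n$ to this normal, and the $j$th branching row contributes a vector in $[-\pi_j,\pi_j]$. ∎

We now prove our main structural result.

**Theorem 3.2.** *For every disjunction $\psi$ available at $Q$, there is an available reduced disjunction $\psi'$ with $z^-(\psi')\le z^-(\psi)$ and $z^+(\psi')\le z^+(\psi)$.*

*Proof.* It suffices to prove this for the true LP values, with $-\infty$ for an infeasible child.

Suppose that $z^-(\psi)<z_Q$. We claim that there is an identity
$$\psi=(y^-)^T\sigma+\gamma^-(c^Tx-t^-),\qquad y^-\ge0,\quad\gamma^->0,\tag{1}$$
where $t^-=z^-(\psi)$ if the child is feasible and $t^-<\min_{P_Q}c^Tx$ otherwise.

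If the child is feasible, LP duality gives $c^Tx=z^-(\psi)-y^T\sigma+\kappa\psi$ with $y\ge0$ and $\kappa\ge0$. We have $\kappa>0$ because $z^-(\psi)<z_Q$, and dividing by $\kappa$ gives (1). If the child is infeasible, then $\psi>0$ on the compact set $P_Q$. Fix $t<\min_{P_Q}c^Tx$ and choose $\gamma^->0$ so small that $\psi-\gamma^-(c^Tx-t)\ge0$ on $P_Q$. By Farkas' lemma, this function is a nonnegative combination of slacks plus a nonnegative constant. Lowering $t$ absorbs the constant and proves the claim.

Any disjunction $\psi'$ that satisfies (1) with another nonnegative vector in place of $y^-$ has $z^-(\psi')\le z^-(\psi)$ and $\psi'(x_Q)>0$. Symmetrically, if $z^+(\psi)<z_Q$, then
$$1-\psi=(y^+)^T\sigma+\gamma^+(c^Tx-t^+),\qquad y^+\ge0,\quad\gamma^+>0,\tag{2}$$
with the corresponding consequences.

*Case 1: both child values are below $z_Q$.* Let $\theta=\gamma^-/(\gamma^-+\gamma^+)$. Subtracting $\theta$ times (2) from $1-\theta$ times (1) eliminates the objective. It shows that $\psi+v^T\sigma$ is constant for
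$$v=\theta y^+-(1-\theta)y^-.$$
Take $\delta$ from Lemma 3.1 and set $\psi'=\psi+\delta^T\sigma$. Since $\delta$ lies between $0$ and $v$, we have $-y^-\le\delta\le y^+$. Thus $\psi'$ satisfies (1) and (2) with the nonnegative vectors $y^-+\delta$ and $y^+-\delta$, as required.

*Case 2: exactly one child value is below $z_Q$.* By the symmetry $\psi\mapsto1-\psi$, we may assume that it is $z^-$. Write $z_Q-c^Tx=(y^*)^T\sigma$ with $y^*\ge0$. By (1), $\psi+v^T\sigma$ is constant for $v=\gamma^-y^*-y^-$. Define $\delta$ and $\psi'$ as before.

Since $\delta\ge-y^-$, we get $z^-(\psi')\le z^-(\psi)$ and $\psi'(x_Q)>0$. On every row that is slack at $x_Q$ we have $y^*_i=0$, and therefore $\delta_i\le0$. Hence $\psi'(x_Q)\le\psi(x_Q)<1$. Finally, $z^+(\psi')\le z_Q=z^+(\psi)$.

*Case 3: both child values equal $z_Q$.* Branch on any fractional variable. ∎

Consequently, any nonnegative combination of bound-based scores attains its maximum over the infinite action set, and the search branches only on reduced disjunctions. The next lemma shows that encoding lengths then grow additively with the depth.

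**Lemma 3.3.** *Suppose that $Q$ has depth at most $\Delta$ and that every disjunction on its path was reduced. Then every subdeterminant of $A_Q$ has absolute value at most*
$$\Gamma=(n+p)!\,R^nU^p(n+1)^\Delta.$$

*Proof.* Let $Z\subset\mathbb R^n$ be a convex body symmetric about the origin, and let $\pi\in Z$ be nonzero. Let $S$ be the $(n-1)$-dimensional volume of the projection of $Z$ along $\pi$. Then
$$\mathrm{vol}(Z+[-\pi,\pi])=\mathrm{vol}(Z)+2\|\pi\|S.$$
The length of the chords of $Z$ parallel to $\pi$ is a concave function on the projection, and it is at least $2\|\pi\|$ at the origin. Comparison with a cone gives $\mathrm{vol}(Z)\ge2\|\pi\|S/n$. Each branching step therefore multiplies the volume by at most $n+1$, and $\mathrm{vol}(Z_Q)\le(2R)^n(n+1)^\Delta$.

Up to sign, a subdeterminant of $A_Q$ is the determinant of $n+p$ vectors, each of which is a row of $A_Q$ or a unit vector. These vectors and their negatives lie in $Z_Q\times[-U,U]^p$. Their convex hull has volume $2^{n+p}|\det|/(n+p)!$, and the bound follows. ∎

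**Theorem 3.4.** *Suppose that disjunctions and nodes are selected by nonnegative combinations of bound-based scores, with $\ell$ weights $w$ in total. Then*
$$\mathrm{Pdim}(\{\mathrm{cost}_w\})=O\big(\ell\,((n+p)\log R+\Delta\log(n+1))\big).$$

*Proof.* Fix an instance. By Lemma 3.3 and Cramer's rule, the LP value of every feasible node reachable by reduced disjunctions is a fraction with denominator at most $\Gamma$. The vertices of the root polytope have coordinates of absolute value at most $\Gamma$, so this fraction has absolute value at most $(n+p)U\Gamma\le\Gamma^2$. Thus all these values, together with the cutoff, lie in a set of size $\Gamma^{O(1)}$ that does not depend on $w$.

It follows that the score of every such node, and of every available reduced disjunction, is one of $\Gamma^{O(1)}$ linear functions of $w$. Let $L=\Gamma^{O(1)}$ bound the number of their pairwise differences. By Theorem 3.2 and induction on the iterations, the signs of these differences determine every selection, and hence the tree.

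For $d\ge\ell$ instances, the resulting $dL$ linear functions of $\ell$ variables have at most $(O(dL/\ell))^\ell$ sign patterns. Realizing all $2^d$ above/below patterns requires $2^{d/\ell}=O(Ld/\ell)$. Therefore $d=O(\ell\log\Gamma)$. ∎

Theorem 3.2 does not use the integrality of $c$. It therefore also covers real objectives, and path-wise scores that at each node are nonincreasing functions of the two child LP values. Since $Z_Q\subseteq2^\Delta[-R,R]^n$, the bound of [6] applies in that setting with $b\le(2^{\Delta+1}R+1)^n$, and is again polynomial.

### 3.1 A matching lower bound

**Theorem 3.5.** *There is a constant $U_0$ such that for all $n\ge4$, $U\ge U_0$, and $\Delta\ge3$, tree size under the linear rule has pseudo-dimension $\Omega(n\log U)$ on IPs with $n$ variables, at most $2n$ constraints, and data bounded by $U$. The same lower bound holds for the sample complexity when $\epsilon,\delta<1$. Both bounds hold under any node selection and tie-breaking rules.*

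*Proof.* In coordinates $(V,y,t)$, let $T$ be the pyramid with apex $E_0=(1,0,8)$ and base vertices
$$E_1=(1,0,0),\quad E^+=(0,\tfrac{141}{140},0),\quad E_2=(-1,1,0),\quad E^-=(0,-\tfrac17,0).$$
For a large integer $N$, consider the IP
$$\max\{t:\ (V,y,t)\in T,\ V=Nu,\ t=y+2h,\ (u,y,h)\in\mathbb Z^3\}.$$
Its cutoff is $0$, the value of the feasible point at the origin. The linear rule minimizes
$$F=\mu\max\{z^-,z^+\}+(1-\mu)\min\{z^-,z^+\}.$$
We use $\mu\in[3/4,7/8]$.

*Candidates at the root.* Every disjunction has the form $\psi=\lambda V+ay+et-\pi_0$ with $2e\in\mathbb Z$. If $e=0$, then $a$ and $N\lambda$ are integers. Suppose that both child values are below $4$, so that $0<\psi<1$ on $T\cap\{t\ge4\}$.

This set contains a segment of length $4$ in the $t$ direction, so $e=0$. It contains a segment of length greater than $1/2$ in the $y$ direction, so $|a|\le1$. It contains the point $(0,\frac12,4)$, so $a\ne0$. After replacing $\psi$ by $1-\psi$ if necessary, we have $a=1$, and the same point gives $\pi_0=0$. Evaluating at $E_0$ shows that
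$$\psi=\psi_\lambda:=y+\lambda V=y+ku,\qquad\lambda=k/N\in(0,1).$$
Every other disjunction has $F\ge4\mu\ge3$.

*The choice at the root.* The only vertices outside the strip $0<\psi_\lambda<1$ are $E^-$ and $E^+$. Intersecting the edges $E_0E^\pm$ with the boundary of the strip gives
$$z^-(\lambda)=\frac8{1+7\lambda},\qquad z^+(\lambda)=\frac8{141-140\lambda}.$$
Both functions are convex on $(0,1)$. So is $F$, because $\mu\ge1/2$. On $J=[0.85,0.93]$ we have $0<z^+<1<z^-<2$, and hence $F<2$.

Put $\varrho(\lambda)=z^-(\lambda)/z^+(\lambda)$. For $\lambda<\lambda'$ in $J$, direct subtraction gives
$$F(\lambda')>F(\lambda)\iff\frac{20(1-\mu)}\mu>\varrho(\lambda)\varrho(\lambda').$$
Let $\xi=\frac12\log(20(1-\mu)/\mu)$. Then $\exp(\xi)\in[1.6,2.6]$, while $\varrho(J)\supset[1.5,3.1]$. By convexity, for large $N$ the rule selects the $k$ for which $\log\varrho(k/N)$ is nearest to $\xi$. The derivative of $\log\varrho$ on $J$ lies between two negative constants. So $k$ is an $N$-staircase in $\xi$, with absolute constants.

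*The second level.* An integer point of $T$ has $V=0$ and $y\in\{0,1\}$. If $y=1$, it lies in the upper child and $t$ is odd, contradicting $z^+<1$. If $y=0$, it lies in the lower child and $t$ is even, so $t=0$. Hence the cutoff never changes, and a node of depth less than $\Delta$ is fathomed exactly when it has no point with $t>0$.

Say that a disjunction *closes* a node if both of its child values are $0$. The rule selects such a disjunction whenever one exists. The upper child is closed by the disjunction $t$.

The lower child is a tetrahedron. Its vertices are $E^-$, a point $E$ on $E_0E^-$ with $t=z^-$, and points $C_1\in E^-E_1$ and $C_2\in E^-E_2$. The last three satisfy $\psi_\lambda=0$. The origin lies in the relative interior of the edge $C_1C_2$.

Suppose that $\chi$ closes this child. Then $0<\chi<1$ wherever $t>0$, and so $0\le\chi\le1$ on the whole child. At the origin $\chi$ is an integer, which we may take to be $0$. Then $\chi$ vanishes on $C_1C_2$, so for some real numbers $e$ and $f$,
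$$\chi=et-f\psi_\lambda=2eh+(e-f)y-fku.$$
We have $2e\in\mathbb Z$ and $\chi(E)=ez^-\in(0,1)$, which forces $e=1/2$. Then $f\in\frac12+\mathbb Z$ and $fk\in\mathbb Z$, so $k$ is even.

Conversely, if $k$ is even, then $\chi=h-(k/2)u$ is a disjunction. It takes the values $\frac1{14},\frac{z^-}2,0,0$ at $E^-,E,C_1,C_2$, so it closes the child. The tree therefore has $7$ nodes when $k$ is even and at least $9$ when $k$ is odd.

*Small coefficients.* Replace $V=Nu$ by integer variables $u=u_0,u_1,\dots,u_{n-3}=V$ with $u_i=d_iu_{i-1}$, where each $d_i\le U$ is a power of two. On the solution space of these equations, the disjunctions are the same functions as before. The IP now has $n$ variables and $2(n-3)+5$ inequalities, and $N$ can be any power of two up to $2^{(n-3)\lfloor\log_2U\rfloor}$. Lemma 2.1 applies to a geometric sequence of $\Omega(n\log U)$ such values. ∎

For IPs with $2n\le m\le U^{O(1)}$ and $3\le\Delta=O(n)$, Theorems 3.4 and 3.5 show that the linear rule has pseudo-dimension $\Theta(n\log U)$.

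## 4 Gomory mixed-integer cuts

In this section a MIP may also contain linearly independent equations, which belong to every basis. Fix an optimal basis with vertex $x^*$ and nonbasic slacks $\sigma_j\ge0$. The tableau expresses an available disjunction as $\psi=\phi+\sum_j\eta_j\sigma_j$ with $0<\phi<1$. Its cut is
$$\sum_j\gamma_j\sigma_j\ge1,\qquad\gamma_j=\max\Big\{\frac{\eta_j}{1-\phi},\,\frac{-\eta_j}{\phi}\Big\}.$$
The disjunctions $\psi$ and $1-\psi$ give the same cut. A cut is *dominated* if a different cut of this form has coefficients $\gamma'\le\gamma$.

The GMI cuts of the integer combinations of tableau rows are cuts of this form, and they include all the undominated ones (see [2]). We allow the action set to be any family of such cuts that contains the undominated ones.

After substituting the definitions of the slacks, a cut reads $G(x-x^*)\ge1$ for a linear function $G(d)=-\nu^Td$. Its *efficacy* is $1/\|\nu\|$, and its *objective parallelism* is $|c^T\nu|/(\|c\|\|\nu\|)$ [1].

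The algorithm performs $K$ rounds at the root. In each round it solves the LP and adds a cut that maximizes
$$\mu\cdot\text{efficacy}+(1-\mu)\cdot\text{parallelism}.$$
Ties between bases or cuts are broken by fixed rules. The algorithm then branches on single variables, with depth limit $\Delta\ge2$, using rules that do not depend on $\mu$. We assume only that it picks a variable with two infeasible children whenever there is one, as strong branching does.

**Theorem 4.1.**

1. *For all large $K$, tree size as a function of $\mu$ has pseudo-dimension $\Omega(2^K)$ on bounded MIPs with $O(K)$ variables, $O(K)$ constraints, and $O(K)$-bit data. The same lower bound holds for the sample complexity when $\epsilon,\delta<1$.*
2. *If the action set consists of the undominated cuts, the pseudo-dimension is at most $2^{O(K)}(n+p)^2\log((n+p)U)$.*

In every run used for the lower bound the maximum score is attained, so no convention is needed for other runs.

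We will bound cuts by testing them on directions. Let $\mathcal C$ be the cone of directions that preserve the equations and decrease no nonbasic slack. For $d\in\mathcal C$, the definition of $\gamma_j$ gives
$$G(d)\ge\max\Big\{\frac{\pi^Td}{1-\phi},\frac{-\pi^Td}{\phi}\Big\}\ge|\pi^Td|.\tag{3}$$
By linearity, if both $d+d'$ and $d-d'$ lie in $\mathcal C$, then
$$G(d)\ge|\pi^Td'|.\tag{4}$$
Whenever $G(d)>0$, the efficacy is at most $\|d\|/G(d)$.

### 4.1 The instances

Let $r=K-1$, $M=400K$, and $\kappa=1/(40K)$. The instances are indexed by an integer $q\in[2^K,2^{K+1}]$. The integer variables are $x_1,\dots,x_r,h_1,h_2,u,y,\beta$, and the continuous variables are $a_1,\dots,a_r,s_1,s_2,s_3,\tau$. We abbreviate
$$a_0=1/q,\qquad V=1+s_1+s_2-s_3.$$
The pair $(x_j,a_j)$ forms *gadget $j$*, with constraints
$$a_j\le Mx_j,\qquad a_j\le a_{j-1}+M(1-x_j),\qquad|a_j|\le\tfrac35M\qquad(j\le r),\tag{5}$$
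$$x_j\le a_{j-1}+a_j,\qquad x_j\le\tfrac34\qquad(j<r),\qquad\qquad x_r\le\tfrac34V.\tag{6}$$
The remaining variables satisfy
$$u=a_r+\tfrac12(h_1+h_2),\qquad y=\tfrac12(1+s_1-s_2+h_1),\qquad0\le s_i,h_i\le2,\tag{7}$$
$$0\le\beta\le\tfrac12,\qquad s_1+s_2+s_3+h_1\le10\beta,\qquad-a_r\le10\beta.\tag{8}$$

Let $d^\circ$ be the vector with entries $(\frac19,1,\frac{10}9)$ on $s$, entry $-2$ on $\beta$, entries $(-12,-4)$ on $(x_j,a_j)$ for $j<r$, and zeros elsewhere. The objective is
$$c^Tx=\tau+a_r+\kappa\,(d^\circ)^Tx,$$
and the last constraint is
$$0\le W(x)-c^Tx\le1,\quad\text{where}\quad W(x)=\sum_{j=1}^r(a_j+x_j)+\beta-2(s_1+s_2+s_3+h_1+h_2).\tag{9}$$
The LP thus maximizes $W$, while parallelism is measured against $c$. The vector $c$ does not depend on $q$, and $\|c\|\le2$.

The relaxation is bounded, and clearing denominators gives $O(K)$-bit data. There is no integer solution, because $\beta=0$ forces $y=1/2$. The cutoff is below all LP values.

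We index $\mu$ by a number $\theta$, setting
$$\frac{\mu}{1-\mu}=\frac{\kappa\theta}{\|c\|},\qquad\theta\in I=[1.01,1.02].$$
In particular, $\mu/(1-\mu)\ge5/M$. Finally, define
$$N_1=q,\qquad N_{j+1}=N_j(N_j-1),\qquad\alpha_j=1/N_j,\qquad\varepsilon=\tfrac34\alpha_r.$$

### 4.2 Repeated squaring

We show that round $j\le r$ adds the cut $a_j\le\alpha_jx_j$. We first determine the LP optima.

**Lemma 4.2.** *Let $i\le K$, and suppose that the cuts added before round $i$ are $a_j\le\alpha_jx_j$ for $j<i$. Then the LP in round $i$ has a unique optimum, which is nondegenerate. It has $s=0$, $h=0$, $\beta=1/2$, $c^Tx=W(x)$, and the following values.*

| Gadget | $x_j$ | $a_j$ | Tight constraints |
|---|---|---|---|
| $j<\min\{i,r\}$ | $\alpha_j+\alpha_{j+1}$ | $\alpha_{j+1}$ | its cut, and $x_j\le a_{j-1}+a_j$ |
| $j=r<i$ | $\frac34$ | $\varepsilon$ | its cut, and $x_r\le\frac34V$ |
| $j=i$ | $\frac{M+\alpha_i}{2M}$ | $\frac{M+\alpha_i}2$ | the first two in (5) |
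| $j>i$ | $\frac34$ | $\frac35M$ | $a_j\le\frac35M$, and $x_j\le\frac34$ (or $x_r\le\frac34V$) |

*Proof.* Substitution shows that this point is feasible and that all unlisted constraints in (5) and (6) are slack. In (7)–(9), the tight constraints are the two equations, $s\ge0$, $h\ge0$, $\beta\le\frac12$, and $c^Tx\le W(x)$. So the number of tight constraints equals the number of variables.

For $j<\min\{i,r\}$, the tight constraints give $a_j\le\alpha_j(a_{j-1}+a_j)$. Starting from $a_0=\alpha_1$, induction yields
$$a_j\le\frac{\alpha_j^2}{1-\alpha_j}=\alpha_{j+1},\qquad x_j\le\alpha_j+\alpha_{j+1}.$$
For $j=i$, the sum $a_i+x_i$ is a positive combination of $a_i-Mx_i\le0$ and $a_i+Mx_i\le M+\alpha_i$. For $i<j<r$, both variables are at their upper bounds.

So for $j<r$, the term $a_j+x_j$ is at most its value in the table. For $j=r$, it exceeds that value by at most $s_1+s_2$, which is outweighed by the cost of $s$ in $W$. Hence the stated point is optimal, and equality in these bounds determines it uniquely. ∎

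No integer variable depends on the slack of (9), so no cut involves $\tau$, $u$, or $y$. From now on we specify directions, and measure their norms, in the other coordinates. The entries for $\tau,u,y$ are determined by (7) and by keeping (9) tight. We write $\mathbf 1_v$ for the unit direction of a variable $v$.

**Lemma 4.3.** *For every $\theta\in I$, round $i\le r$ selects the cut $a_i\le\alpha_ix_i$, and this cut is undominated. In round $K$, every cut has efficacy at most $13\sqrt K$.*

*Proof.* We argue by induction on $i$. Let $\sigma_1,\sigma_2$ be the slacks of the first two constraints in (5) for gadget $i$. Then
$$x_i=\frac{M+\alpha_i}{2M}+\frac{\sigma_1-\sigma_2-(\alpha_i-a_{i-1})}{2M}.$$
By the proof of Lemma 4.2, $\alpha_i-a_{i-1}$ is a nonnegative combination of the nonbasic slacks of earlier gadgets. The cut of $\psi=x_i$ is therefore
$$\frac{Mx_i-a_i}{M-\alpha_i}+\frac{M+\alpha_i-Mx_i-a_i}{M+\alpha_i}\ge1.$$
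This simplifies to $a_i\le\alpha_ix_i$, and its efficacy is
$$\frac{M^2-\alpha_i^2}{2M\sqrt{1+\alpha_i^2}}\ge0.49M.$$
The disjunctions other than $x_i$ and $1-x_i$ fall into two cases.

*Case 1: $\psi$ involves an integer variable other than $x_i$.* Let $d^1$ have entries $2$ on each $s_j$ and $h_j$, entry $-2$ on $\beta$, entries $(0,-8)$ on $(x_i,a_i)$, and entries $(-12,-4)$ on every other gadget. Then $\|d^1\|\le13\sqrt K$. The tight constraints in Lemma 4.2 show that $d^1\pm2\cdot\mathbf 1_v\in\mathcal C$ for every coordinate $v\ne x_i$.

Along one of these coordinates, $\psi$ changes at a rate of at least $1/2$ in absolute value. Take $v=s_1$ if $\psi$ involves $y$, take $v=a_r$ if it involves $u$, and otherwise take the variable itself. By (4), $G(d^1)\ge1$. So the efficacy is at most $13\sqrt K\le M/4$.

*Case 2: $\psi=kx_i-\pi_0$ with $|k|\ge2$.* Both directions $\pm\mathbf 1_{x_i}-M\mathbf 1_{a_i}$ lie in $\mathcal C$. Averaging (3) over them gives
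$$G(-M\mathbf 1_{a_i})\ge\frac{|k|}2\Big(\frac1\phi+\frac1{1-\phi}\Big)\ge4.$$
So the efficacy is at most $M/4$.

Parallelism lies in $[0,1]$ and $0.24M\mu>1-\mu$, so the cut of $x_i$ is selected. This cut has $G(d^1)<1$ and $G(-M\mathbf 1_{a_i})<4$. A dominating cut would satisfy both inequalities, which the two cases rule out.

In round $K$, the argument of Case 1 applies to every disjunction, with entries $(-12,-4)$ on all gadgets. ∎

### 4.3 The last round

The LP now contains the doubly exponentially small number $\varepsilon$. The last cut measures $\theta$ at that scale.

**Lemma 4.4.** *For large $K$ there is a $(1/\varepsilon)$-staircase $k$ on $I$, with absolute constants, such that away from its jumps round $K$ selects the cut*
$$\frac k\phi(\varepsilon V-a_r)+\frac{\phi}{1-\phi}s_1+\frac{1-\phi}{\phi}s_2+\frac\lambda\phi s_3+\frac{h_*}{2\phi}\ge1.\tag{10}$$
*Here $\lambda=k\varepsilon\in[0.09,0.24]$ and $\phi=\lambda+\frac12$. The variable $h_*$ is $h_1$ if $k$ is even and $h_2$ if $k$ is odd. This cut is undominated.*

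*Proof.* Let $\sigma=\alpha_rx_r-a_r$ and $\sigma'=\frac34V-x_r$ be the nonbasic slacks of gadget $r$. Let $\gamma_\sigma$ be the coefficient of $\sigma$ in a cut. No other slack in the cut contains $a_r$, so $\nu_{a_r}=\gamma_\sigma$ and $c^T\nu=\gamma_\sigma-\kappa G(d^\circ)$. Up to a positive factor common to all cuts, the score is
$$S=\frac{\kappa\theta+|\gamma_\sigma-\kappa G(d^\circ)|}{\|\nu\|}.$$

*Step 1: a cut with $S>1$ has $G(d^\circ)<\theta$.* Suppose that $\gamma_\sigma<\kappa G(d^\circ)$. Then Lemma 4.3 and $\|d^\circ\|\le13\sqrt K$ give $S\le13\kappa(\theta+1)\sqrt K<1$. Otherwise,
$$S=\frac{\gamma_\sigma+\kappa(\theta-G(d^\circ))}{\|\nu\|},\qquad\|\nu\|\ge\gamma_\sigma.\tag{11}$$
The claim follows.

*Step 2: the cuts with $G(d^\circ)<\theta$.* We have $d^\circ\pm2\cdot\mathbf 1_v\in\mathcal C$ for $v\in\{x_1,\dots,x_{r-1},\beta\}$. By (4), $\psi$ involves none of these variables.

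Let $e,k,l$ be its coefficients on $y,u,x_r$. We may assume that $e\ge0$. With $\lambda=k\varepsilon+\frac34l$, the tableau row is
$$\psi=\phi+(\lambda+\tfrac e2)s_1+(\lambda-\tfrac e2)s_2-\lambda s_3-k\sigma-\tfrac43\lambda\sigma'+\eta_1h_1+\eta_2h_2.$$
Here $\phi$ is the fractional part of $\lambda+e/2$. The slopes $\eta_1\in\frac{e+k}2+\mathbb Z$ and $\eta_2\in\frac k2+\mathbb Z$ can be chosen freely within these sets.

Write $\gamma_1,\gamma_2,\gamma_3$ for the cut coefficients of $s_1,s_2,s_3$. The direction $d^\circ$ does not change $V$, so
$$G(d^\circ)=\tfrac19\gamma_1+\gamma_2+\tfrac{10}9\gamma_3.$$
This is at least $10/9>\theta$ in each of the following cases.

- If $e=0$, we may assume $\lambda>0$. Then $\phi\le\lambda$, so $\gamma_3\ge1$.
- If $e\ge2$, then $\gamma_2+\gamma_3\ge|\lambda-\frac e2|+|\lambda|\ge1$, and likewise $\gamma_1+\gamma_3\ge1$.
- If $e=1$ and $\lambda>\frac12$, then $\phi\le\lambda$, so $\gamma_3\ge1$.
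- If $e=1$ and $\lambda<-\frac12$, then $\gamma_2\ge1$ and $\gamma_3\ge\frac12$.
- If $e=1$ and $-\frac12<\lambda\le0$, then $\gamma_1=\phi/(1-\phi)\le1$ and $\gamma_2=1/\gamma_1$.

Hence $e=1$ and $0<\lambda<\frac12$. Then $\phi=\lambda+\frac12$ and $(\gamma_1,\gamma_2,\gamma_3)=\big(\frac\phi{1-\phi},\frac{1-\phi}\phi,\frac\lambda\phi\big)$, which gives
$$G(d^\circ)=1+\frac{(6\lambda-1)^2}{9(1-4\lambda^2)}.$$
This is below $\theta$ only if $\lambda\in J:=[0.09,0.24]$.

*Step 3: their scores.* If $l\ne0$, then $\gamma_\sigma\ge|k|=|\lambda-\frac34l|/\varepsilon\ge1/(2\varepsilon)$. By (11),
$$S\le1+2\kappa\varepsilon(\theta-1).\tag{12}$$

If $l=0$, then $\gamma_\sigma=k/\phi=\lambda/(\phi\varepsilon)$. The coefficients of $h_1$ and $h_2$ affect only the denominator of (11), so the best choice minimizes them. One of $\eta_1,\eta_2$ is an integer, and the other is half an odd integer. Since $\phi>1/2$, the best values are $0$ and $-1/2$. This gives the cut (10).

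For this cut, $\|\nu\|^2-\gamma_\sigma^2$ is a fixed smooth function of $\lambda$. It depends neither on $\varepsilon$ nor on the parity of $k$. Hence, for a fixed smooth function $X$ on $J$,
$$S=\frac{1+\kappa\varepsilon f(\lambda,\theta)}{\sqrt{1+\varepsilon^2X(\lambda)}},\qquad f(\lambda,\theta)=\frac\phi\lambda\big(\theta-G(d^\circ)\big)=\theta-\frac{10-9\theta}{18\lambda}-\frac4{9(1-2\lambda)}.$$
Regard $\tilde f=(S-1)/(\kappa\varepsilon)$ as a function on $J\times I$. It differs from $f$ by $O(\varepsilon/\kappa)=O(K2^{-K})$, and so do its first and second derivatives.

Since $f(\frac16,\theta)=4(\theta-1)$, the integer $k$ nearest to $1/(6\varepsilon)$ gives a score above (12) for large $K$. So the selected cut is (10), with $k$ maximizing $\tilde f(k\varepsilon,\theta)$.

*Step 4: the staircase.* On $J\times I$, both $f_{\lambda\lambda}$ and $f_{\lambda\theta}=-1/(2\lambda^2)$ are negative. The maximizer of $f(\cdot,\theta)$ is
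$$\frac1{2+4/\sqrt{10-9\theta}}\in[0.15,0.17].$$
For large $K$, both partial derivatives of the difference quotient $(\tilde f(\lambda+\varepsilon,\theta)-\tilde f(\lambda,\theta))/\varepsilon$ therefore lie between two negative absolute constants. Its zero set is a curve $\lambda(\theta)$ in the interior of $J$, whose slope also lies between two negative constants. Away from ties, the best $k$ is $\lceil\lambda(\theta)/\varepsilon\rceil$. This is a $(1/\varepsilon)$-staircase.

Finally, a cut that dominates the selected one has $G(d^\circ)<\theta$, so Step 2 applies to it. Its coefficients $\gamma_1$ and $\gamma_2=1/\gamma_1$ force the same $\lambda$. Since $\lambda/\phi<1/2$, its coefficient $\gamma_\sigma$ forces $l=0$. The coefficients of $h_1,h_2$ in (10) are already minimal, so no dominating cut exists. ∎

### 4.4 Proof of Theorem 4.1

*Lower bound.* Consider the LP after all $K$ cuts. The point with all $x_j=a_j=0$, $s=(0,1,0)$, $h=0$, and $\beta=\frac12$ is feasible, and it satisfies (10) with equality. Every integer variable except $\beta$ is integral at this point.

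The branch $\beta\ge1$ is infeasible. The branch $\beta\le0$ forces $s=0$, $h_1=0$, and $a_r\ge0$. If $k$ is even, the left side of (10) is then at most $\lambda/\phi<1$. So both branches on $\beta$ are infeasible, and the tree has $3$ nodes.

If $k$ is odd, the point with all $x_j=a_j=0$, $s=0$, $h=(0,2)$, and $\beta=0$ is also feasible. Every integer variable is then integral at some feasible point, so every branching at the root leaves a feasible child. That child is branched on again, because the MIP has no integer solution. The tree has at least $5$ nodes.

For $q'>q$, the recurrence for $N_j$ gives
$$N_r(q')/N_r(q)\ge(q'/q)^{2^{K-2}}.$$
Take $\Lambda$ from Lemma 2.1, and let $q$ range over the multiples of $8\Lambda$ in $[2^K,2^{K+1}]$. By Bernoulli's inequality, consecutive values of $1/\varepsilon$ have ratio at least $1+\Lambda$. There are $\Omega(2^K)$ such instances, and they share the same map from $\theta$ to $\mu$. Lemma 2.1 completes the proof of part 1.

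*Upper bound.* Let $n'=n+p$, and let $\Gamma\ge2$ bound the subdeterminants of the current augmented matrix $[A\ b]$. Write a disjunction as $\psi=\phi+\eta^T\sigma$ over the $n'$ basis rows, including the equations. Decompose $\eta$ into circuits as in Lemma 3.1 and subtract the integer parts. This gives a disjunction with the same $\phi$, whose slopes lie between $0$ and $\eta$ and have absolute value at most $n'\Gamma$. Its cut equals or dominates the cut of $\psi$.

These slopes and $\phi$ are integer multiples of the reciprocal of the basis determinant. So there are at most $(n'\Gamma)^{O(n')}$ undominated cuts, and each can be scaled to an integer row with entries at most $(n'\Gamma)^{O(1)}$. Expanding determinants along the new row shows that adding it multiplies $\log(n'\Gamma)$ by at most a constant.

Thus every round offers at most $B$ cuts, where $\log B=2^{O(K)}n'^2\log(n'U)$. Scores are affine in $\mu$, so each round splits each interval of parameters into $O(B)$ intervals on which its choice is fixed. The tree is therefore constant on each of $(O(B))^K$ intervals. Realizing all patterns on $d$ instances requires $2^d\le d\,(O(B))^K$, and so $d=O(K\log B)$. ∎

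## 5 Comparison to existing bounds

For $\Delta=O(n)$ and disjunctions with coefficients at most $C$, the pseudo-dimension bound of [6] is $O(n^2\log C)$. For IPs and a constant number of bound-based scores, Theorem 3.4 removes the cap $C$ and gives $O(n\log(mU))$. The bounds of [5, 11] allow more general scores, but they require finite action sets and grow linearly with the number of iterations.

For cuts, the bound of [6] is polynomial in $K$ when each round chooses among the individual tableau rows. The bounds of [7] are polynomial when bounded multipliers are learned directly. Theorem 4.1 shows that neither conclusion extends to selection by score among all integer combinations of rows. Discarding dominated cuts makes every action set finite, and the sample complexity is still exponential.

## 6 Conclusions and future research

Scoring rules based on LP bounds can be tuned over all branching disjunctions with polynomial pseudo-dimension. Tuning efficacy against parallelism over GMI cuts can require exponentially many samples. The difference comes from the growth of encoding lengths, which is additive under strong branching and can be multiplicative under GMI cuts.

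Several questions remain. Theorem 3.2 preserves LP bounds but not sparsity, so scores that reward sparse disjunctions need a different argument. Our GMI construction uses continuous variables and cuts from the optimal tableau. We do not know whether the lower bound holds for pure IPs, or when cuts from all bases compete. Finally, like [6], we work with exact arithmetic and real parameters, and the parameters in Theorem 4.1 need exponentially many bits. Limiting their precision restores generalization, and it would be useful to know when this costs little in tree size.
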